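# Toeplitz Based Spectral Estimation without Mixing or Analyticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toeplitz reduced rank regression learns a function of the transfer operator of a dynamical system from one stationary trajectory. Kostic, Lounici and Pontil introduced the method and gave a consistency theorem for $\beta$-mixing systems and analytic symbols. We remove both hypotheses and determine the rate. Our finite-sample bound holds for every stationary Markov process, deterministic flows included, and does not grow with the bandwidth of the Toeplitz matrix. It gives consistency for all ergodic systems, even with discontinuous filters. When the trajectory covers the feature space, symbols with Hölder exponent above $1/2$ are learned at the rate of independent data, whatever the mixing time. Below $1/2$ the rate is slower. We prove matching minimax lower bounds in both regimes. If correlations decay exponentially, every bounded symbol is learned at the rate of independent data, up to a logarithm.

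## 1 Introduction

Much of what one wants to know about a dynamical system is encoded in functions of its evolution operator. Resolvents describe transient growth, and spectral projectors separate time scales. When the equations of motion are unavailable, these objects have to be learned from a trajectory.

Kostic, Lounici and Pontil [2026], henceforth KLP, proposed one estimator for all such functions. Given a symbol $T$ on the unit circle, they filter the time-ordered features with a Toeplitz matrix and apply reduced rank regression (RRR). The result estimates $T(A)$, where $A$ is the transfer operator at the sampling lag. Their Theorem 5.2 states that the error vanishes in probability if the process is $\beta$-mixing and $T$ is analytic near a spectral set. It gives no rate, and its hypotheses leave out the most distinctive uses of the method. No deterministic system is $\beta$-mixing unless it sits at a fixed point, and a band-pass filter is not analytic on the spectrum of a chaotic system.

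More is known for particular symbols. At a single lag, kernel estimators are consistent under ergodicity [Steinwart et al., 2009; Mollenhauer et al., 2022], and RRR was analyzed by Kostic et al. [2022, 2023]. Recent trajectory bounds for one-step prediction assume uniform geometric ergodicity [Kachaiev et al., 2026a], or a spectral gap and a contraction property [Kachaiev et al., 2026b]. The latter reach the independent-data rate of Caponnetto and De Vito [2007]. With many lags, Kostic et al. [2025] obtain that exponent for a quadrature of the Laplace transform under geometric ergodicity. Duan and Wainwright [2022] study multi-step policy evaluation for mixing chains. We know of no rates for general symbols.

The principle behind our results is that **half a derivative of the symbol can replace mixing of the system**. Let $s$ and $p$ be the usual source and capacity exponents. Suppose that the regularized empirical covariance dominates a multiple of the true one, a property we call coverage. For $\alpha$-Hölder symbols, the minimax error is then
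$$
\varepsilon_n=n^{-\bar\alpha s/(s+2\bar\alpha p)},\qquad \bar\alpha=\min\{\alpha,1/2\},\tag{1}
$$
up to a logarithm at $\alpha=1/2$. The estimator of KLP attains it without tuning the bandwidth. Table 1 lists the results.

| Result | Dynamics | Symbol | Guarantee |
|---|---|---|---|
| KLP | $\beta$-mixing | analytic | consistency |
| Theorem 5.1 | $\beta$-mixing | bounded | consistency |
| Theorem 5.1 | ergodic | continuous, or of bounded variation | consistency |
| Theorems 5.3, 5.4 | coverage | Hölder, $\alpha>1/2$ | $n^{-s/(2s+2p)}$, optimal |
| Theorems 5.3, 5.4 | coverage | Hölder, $\alpha<1/2$ | $n^{-\alpha s/(s+2\alpha p)}$, optimal |
| Theorem 5.3 | coverage and exponential decay | bounded | $n^{-s/(2s+2p)}\log n$ |

*Table 1: Guarantees for Toeplitz RRR in Hilbert–Schmidt norm.*

The proofs borrow several ideas. Separating coverage from martingale noise comes from work on one-step regression [Simchowitz et al., 2018; Ziemann and Tu, 2022]. Summing bounds for polynomials over dyadic frequency bands is standard for functions of operators [Aleksandrov and Peller, 2010]. Martingale expansions of lag-window statistics appear in Atchadé and Cattaneo [2011]. Smoothness of the weight also plays a role in estimating scalar spectral functionals of linear processes [Ginovyan and Sahakyan, 2019]. Our main new step is Lemma 4.1, which bounds the noise of a multi-step filter using only its degree and its supremum norm.

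Section 2 sets up the functional calculus and Section 3 the learning problem. Section 4 proves the finite-sample bound. Section 5 derives consistency, spectral convergence and optimal rates, and applies them to specific filters.

## 2 Functional calculus for stationary dynamical systems

Let $(X_i)_{i\in\mathbb Z}$ be a stationary Markov process on a standard Borel space, sampled at a fixed lag $\Delta t$. Let $\pi$ be its marginal law and $\mathcal F_i=\sigma(X_j:j\le i)$. The transfer operator $Af=\mathbb E[f(X_1)\mid X_0=\cdot\,]$ is a contraction on the complex space $L^2_0$ of centered square-integrable functions. Operators act coordinatewise on Hilbert-valued functions. The reversed process is Markov with transfer operator $A^*$.

Deterministic flows are included, and for them $A$ is unitary. In that case $\{X_\tau\in E\}$ is determined by $X_0$. Hence the mixing coefficients satisfy $\beta(\tau)\ge\pi(E)(1-\pi(E))$ for every $\tau$ and $E$, and cannot tend to zero unless $\pi$ is a point mass.

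**Bounded symbols.** A symbol is a bounded Borel function $T$ on the unit circle. We write $a_j$ for its Fourier coefficients, $T_\ell=\sum_{|j|\le\ell}a_jz^j$, $\|T\|_\infty=\sup|T|$ and $\|T\|_2^2=\sum|a_j|^2$.

Let $U$ be the unitary shift on the $L^2$ space of paths, and let $\iota f=f(X_0)$. Then $\iota^*U^j\iota=A^j$ for $j\ge0$, so $U$ is a unitary dilation of $A$ [Sz.-Nagy and Foias, 1970]. Define
$$T(A):=\iota^*T(U)\iota,\qquad\text{so that}\qquad\|T(A)\|\le\|T\|_\infty .$$
When $A$ is unitary this is the usual Borel calculus. For symbols with absolutely convergent Fourier expansions, it is the operator underlying Proposition 3.1 of KLP:
$$T(A)=a_0I+\sum_{j\ge1}\big(a_jA^j+a_{-j}A^{*j}\big).\tag{2}$$

**Exponential decay.** Only where explicitly stated, we assume

**(ED)** $\|A^j\|\le c_0\vartheta^j$ on $L^2_0$ for all $j\ge0$, with $\vartheta<1$.

In that case the spectral measures of $U$ at vectors of $\iota L_0^2$ have densities with absolutely summable Fourier coefficients, so (2) holds for every symbol. Put $\Lambda=\sum_{j\ge0}\|A^j\|$. For a centered Hilbert-valued $f$ and scalars $c_i$, expanding the square gives
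$$\mathbb E\Big\|\sum_ic_if(X_i)\Big\|^2\le2\Lambda\,\mathbb E\|f(X_0)\|^2\sum_i|c_i|^2.\tag{3}$$

## 3 Statistical learning with Toeplitz estimators

Let $\mathcal H$ be the complexified, separable reproducing kernel Hilbert space of a real measurable kernel with $\mathsf k(x,x)\le1$. We work in a real orthonormal basis, so that $h(x)=\phi(x)^\top h$ with $\|\phi(x)\|\le1$. Set
$$\mu=\mathbb E\phi(X_0),\qquad\phi_0=\phi-\mu,\qquad Sh=\phi_0^\top h\in L_0^2,\qquad C=S^*S.$$
Then $\|S\|_{\rm HS}\le1$. The goal is to learn a bounded operator $F$ on $L_0^2$, usually $F=T(A)$, from $X_1,\dots,X_n$.

**Sampling.** For $y_1,\dots,y_n\in\mathcal H$, let $[y_i]:\mathcal H\to\mathbb C^n$ have rows $y_i^\top/\sqrt n$. Every Hilbert–Schmidt $B:\mathcal H\to L_0^2$ has the form $Bh=y(\cdot)^\top h$, and we write $(B)_n=[y(X_i)]$. By stationarity,
$$\mathbb E\|(B)_n\|_{\rm HS}^2=\|B\|_{\rm HS}^2.\tag{4}$$

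Let $\hat\mu$ be the empirical mean of the features, $\hat S=[\phi(X_i)-\hat\mu]$ and $\hat C=\hat S^*\hat S$. Write $C_\gamma=C+\gamma I$ and $\hat C_\gamma=\hat C+\gamma I$. We have $\|\hat S\|_{\rm HS}\le1$ and $\|\hat C_\gamma^{-1/2}\hat S^*\|\le1$. Moreover, $\hat S^*[y_i]$ is unchanged when the same vector is added to every $y_i$.

**The estimator.** For a symbol $Q$ with coefficients $q_j$, let $\mathsf T_n[Q]=(q_{i'-i})_{i,i'\le n}$. For a finitely supported sequence $(v_i)$, Parseval's identity with normalized arc length gives
$$\sum_{i\in\mathbb Z}\Big\|\sum_jq_jv_{i+j}\Big\|^2=\int|Q(z)|^2\Big\|\sum_iv_iz^{-i}\Big\|^2\le\|Q\|_\infty^2\sum_i\|v_i\|^2.\tag{5}$$
In particular $\|\mathsf T_n[Q]\|\le\|Q\|_\infty$. With $[\![\cdot]\!]_r$ the rank-$r$ truncated singular value decomposition, the estimator and its error are
$$\hat W=\hat S^*\mathsf T_n[Q]\hat S,\qquad\hat G=\hat C_\gamma^{-1/2}[\![\hat C_\gamma^{-1/2}\hat W]\!]_r,\qquad\mathcal E=\|FS-S\hat G\|_{\rm HS}.$$

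KLP use $Q=T^{[\ell]}:=\sum_{|j|\le\ell}\frac n{n-|j|}a_jz^j$. We also allow $Q=T$, which involves no truncation. For $\ell\le n/2$ the weights $j/(n-j)$ have increments at most $4/n$, so summation by parts yields
$$\|T^{[\ell]}-T_\ell\|_\infty\le\frac4n\sum_{k=0}^{\ell-1}\|T_\ell-T_k\|_\infty.\tag{6}$$

**Bias, dimension and coverage.** Our bounds involve the regularization bias, the rank bias and the effective dimension:
$$b(\gamma)=\|\gamma(SS^*+\gamma I)^{-1}FS\|_{\rm HS},\qquad\sigma_{>r}^2=\sum_{i>r}\sigma_i^2(FS),\qquad d=d(\gamma)=1+\operatorname{tr}(CC_\gamma^{-1}).$$
They also involve the coverage factor
$$\kappa=\kappa(\gamma)=\min\{K\ge1:\ C_\gamma\preceq K\hat C_\gamma\}.$$
This factor depends on which states were visited, but not on their order.

**Proposition 3.1.**

1. *Always $\kappa\le1+\|\hat C-C\|/\gamma$. If $(X_i)$ is ergodic, then $\mathbb E\|\hat C-C\|\to0$.*
2. *Let $\tau\le n/8$ be a positive integer, $M=\lfloor n/(2\tau)\rfloor$, $\delta\in(0,1)$ and $\gamma\ge18M^{-1}\log(M/\delta)$. Then $\mathbb P(\kappa>16)\le2\delta+4M\beta(\tau)$.*

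*Proof.* Part 1 follows from $C_\gamma\preceq\hat C_\gamma+\|\hat C-C\|I$ and the mean ergodic theorem for $\phi$ and $\phi\phi^\top$.

For part 2 we use Lemma 3.6 of Rudi et al. [2013]. Let $v_1,\dots,v_M$ be i.i.d. in the unit ball, with second moment operator $\Sigma$ and empirical version $V$. If $9M^{-1}\log(M/\delta)\le t\le\|\Sigma\|$, then $\Sigma+tI\preceq2(V+tI)$ with probability at least $1-\delta$. For $t>\|\Sigma\|$ this conclusion is trivial.

In each residue class $a$ modulo $\tau$, split the first $2M$ observations into pairs $(X,X')$. Let $V_a$ be the empirical second moment of the vectors $(\phi(X)-\phi(X'))/2$. The law of these observations is within $2M\beta(\tau)$ of $\pi^{\otimes2M}$ in total variation [Yu, 1994]. Taking $\Sigma=C/2$ and $t=\gamma/2$, we get $C_\gamma\preceq4V_a+2\gamma I$ except with probability $\delta+2M\beta(\tau)$.

By Markov's inequality, this bound holds for at least half of the classes, except with twice that probability. Also, $|x|^2+|x'|^2\ge|x-x'|^2/2$ gives
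$$\hat C\succeq\frac{2M}n\sum_aV_a\succeq\frac1{2\tau}\sum_aV_a.$$
Averaging over the good classes yields $C_\gamma\preceq16\hat C+2\gamma I$. ∎

## 4 Finite-sample error of Toeplitz estimators

We measure the noise created by a filter $Q$ through
$$\Delta(Q)=\kappa^{-1/2}\Big\|\hat C_\gamma^{-1/2}\hat S^*\big(\mathsf T_n[Q]\hat S-(Q(A)S)_n\big)\Big\|_{\rm HS}.$$
This is a random seminorm in $Q$ that vanishes on constants. By (4) and (5),
$$\mathbb E\Delta(Q)\le\mathbb E\|\mathsf T_n[Q]\hat S\|_{\rm HS}+\|Q(A)S\|_{\rm HS}\le2\|Q\|_\infty.\tag{7}$$

Put $u_i=C_\gamma^{-1/2}\phi_0(X_i)$, so that $\mathbb E\|u_i\|^2=d-1$. Bars denote averages over $1\le i\le n$. Since $\|\hat C_\gamma^{-1/2}C_\gamma^{1/2}\|\le\sqrt\kappa$, any vectors $\xi_i$ satisfy
$$\kappa^{-1/2}\big\|\hat C_\gamma^{-1/2}\hat S^*[\xi_i]\big\|_{\rm HS}\le\Big\|\frac1n\sum_{i=1}^nu_i\xi_i^\top\Big\|_{\rm HS}+\|\bar u\|\,\|\bar\xi\|.\tag{8}$$

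**Lemma 4.1.** *If $P=\sum_{j=1}^mp_jz^j$ or $P=\sum_{j=1}^mp_jz^{-j}$, then*
$$\mathbb E\Delta(P)\le13\,\|P\|_\infty\sqrt{md/n}.$$
*If $A$ is unitary, $d$ may be replaced by $1$.*

*Proof.* Time reversal preserves $\hat C$ and $\kappa$ and exchanges the two cases. We treat the first, with $\|P\|_\infty=1$. Set
$$Y_i=\sum_{j=1}^mp_j\phi(X_{i+j}),\qquad\xi_i=Y_i-\mathbb E[Y_i\mid\mathcal F_i],\qquad e_i=\sum_{n-i<j\le m}p_j\big(\phi(X_{i+j})-\hat\mu\big).$$
Then $\mathsf T_n[P]\hat S=[Y_i-e_i-P(1)\hat\mu]$. By the Markov property, $\mathbb E[Y_i\mid\mathcal F_i]=(P(A)\phi_0)(X_i)+P(1)\mu$. The $e_i$ arise from filtering $m$ vectors of norm at most $2$, so (5) gives $\|[e_i]\|_{\rm HS}\le2\sqrt{m/n}$. Since $\hat S^*$ removes constant vectors, (8) implies
$$\Delta(P)\le2\sqrt{m/n}+\Big\|\frac1n\sum_iu_i\xi_i^\top\Big\|_{\rm HS}+\|\bar u\|\,\|\bar\xi\|.\tag{9}$$
If $A$ is unitary, then $\phi_0(X_{i+j})=A^j\phi_0(X_i)$ almost surely. Thus $\xi_i=0$, which settles that case.

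In general we claim that, both for $w_i=u_i$ and for $w_i=1$,
$$\mathbb E\Big\|\sum_{i=1}^nw_i\xi_i^\top\Big\|_{\rm HS}^2\le36\,mn\,\mathbb E\|w_1\|^2.\tag{10}$$
Split $\{1,\dots,n\}$ into consecutive blocks of length $m$, the last possibly shorter. In a block $I$, the $Y_i$ involve fewer than $2m$ features. By (5), $\sum_{i\in I}\|Y_i\|^2\le2m$ on every path. Define
$$Z_i=\|w_i\|\,\|Y_i\|,\qquad Z_i'=\mathbb E[Z_i\mid\mathcal F_i],\qquad Z=\sum_{i\in I}Z_i,\qquad Z'=\sum_{i\in I}Z_i'.$$
Cauchy–Schwarz gives $Z^2\le2m\sum_{i\in I}\|w_i\|^2$. For $Z'$ we use the dual form of Doob's inequality [Burkholder et al., 1972]. With indices in $I$,
$$\mathbb EZ'^2\le2\sum_i\mathbb E\Big[Z_i'\sum_{j\le i}Z_j'\Big]=2\sum_i\mathbb E\Big[Z_i\sum_{j\le i}Z_j'\Big]\le2\,\mathbb E[ZZ'],$$
so $\mathbb EZ'^2\le4\,\mathbb EZ^2$. Since $w_i$ is $\mathcal F_i$-measurable, the block sum $\sum_{i\in I}w_i\xi_i^\top$ has norm at most $Z+Z'$. Its second moment is therefore at most $18m|I|\,\mathbb E\|w_1\|^2$.

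Each $w_i\xi_i^\top$ is $\mathcal F_{i+m}$-measurable and centered given $\mathcal F_i$. Hence the odd-numbered block sums are mutually orthogonal, and so are the even-numbered ones. This proves (10).

Jensen's inequality gives $\mathbb E\|\bar u\|^2\le d-1$. Combining (9), (10) and Cauchy–Schwarz,
$$\mathbb E\Delta(P)\le\big(2+12\sqrt{d-1}\big)\sqrt{m/n}\le13\sqrt{md/n}.\qquad∎$$

Let $E_m(Q)$ be the uniform distance from $Q$ to the trigonometric polynomials of degree at most $m$. Define
$$\Phi_Q(t)=\sqrt t\,\Big(E_0(Q)+\sum_{k\ge0:\ 2^k\le1/t}2^{k/2}E_{2^k}(Q)\Big).$$

**Proposition 4.2.** *Every symbol satisfies $\mathbb E\Delta(Q)\le78\,\Phi_Q(d/n)$. If $A$ is unitary, $d$ may be replaced by $1$.*

*Proof.* Put $t=d/n$, or $t=1/n$ in the unitary case. If $t>1$, subtract a constant from $Q$ and use (7). Otherwise choose $J$ with $2^J\le1/t<2^{J+1}$.

For $k\ge1$, let $W_k$ have Fourier coefficients equal to $1$ at $2^k$, zero outside $(2^{k-1},2^{k+1})$, and affine on each side of $2^k$. It is the sum of two modulated Fejér kernels with weights $1$ and $1/2$, so its $L^1$ norm is at most $3/2$. Put $W_k^-(z)=W_k(\bar z)$. Let $V_J$ be the de la Vallée Poussin kernel, whose coefficients equal $1$ for $|j|\le2^J$ and fall linearly to zero at $|j|=2^{J+1}$. Its $L^1$ norm is at most $3$. Then
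$$Q=q_0+q_1z+q_{-1}z^{-1}+\sum_{k=1}^J\big(W_k*Q+W_k^-*Q\big)+(Q-V_J*Q).$$

Here $|q_{\pm1}|\le E_0(Q)$, and the last term has norm at most $4E_{2^J}(Q)$. Convolution with $W_k$ or $W_k^-$ annihilates polynomials of degree at most $2^{k-1}$. Thus $W_k*Q$ and $W_k^-*Q$ are one-sided polynomials of degree below $2^{k+1}$ and norm at most $\frac32E_{2^{k-1}}(Q)$. Lemma 4.1 and (7) give
$$\mathbb E\Delta(Q)\le26\sqrt t\,E_0(Q)+78\sqrt t\sum_{k=0}^{J-1}2^{k/2}E_{2^k}(Q)+8E_{2^J}(Q).$$
Finally, $8\le12\sqrt t\,2^{J/2}$. ∎

If $Q$ has degree $\ell\ge1$, then $\Phi_Q(t)\le c\|Q\|_\infty\sqrt{\ell t}$. If $T$ is $\alpha$-Hölder with $0<\alpha\le1$, Jackson's theorem gives $E_m(T)\le cm^{-\alpha}$ [Zygmund, 2002]. Hence, for $t\le1$,
$$\Phi_T(t)\le c\begin{cases}t^\alpha,&\alpha<1/2,\\ \sqrt t\,\log(e/t),&\alpha=1/2,\\ \sqrt t,&\alpha>1/2.\end{cases}\tag{11}$$

Under exponential decay the symbol needs no regularity.

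**Proposition 4.3.** *Assume (ED) and $\gamma\le1$. There is $c=c(c_0,\vartheta)$ such that every symbol satisfies*
$$\mathbb E\Delta(Q)\le c\,\big(\|Q\|_\infty+\|Q\|_2\log(en/\gamma)\big)\sqrt{d/n}.$$

*Proof.* Replacing $\mathsf T_n[Q]\hat S$ by $\mathsf T_n[Q](S)_n$ changes $\Delta(Q)$ by at most $\|Q\|_\infty\|\hat\mu-\mu\|$. By (3), the mean of this change is at most $\|Q\|_\infty\sqrt{2\Lambda/n}$.

Now expand $Q(A)$ by (2). Lag zero cancels, and by time reversal it suffices to treat the positive lags. They contribute $[\xi_i-e_i]$, where
$$\xi_i=\sum_{j=1}^{n-i}q_j\big(\phi_0(X_{i+j})-A^j\phi_0(X_i)\big),\qquad e_i=\sum_{j>n-i}q_jA^j\phi_0(X_i).$$
By (ED), $\mathbb E\|[e_i]\|_{\rm HS}^2\le c\|Q\|_2^2/n$. By (3), $\mathbb E\|\bar u\|^2\le2\Lambda d/n$. Also $\mathbb E\|\xi_i\|^2\le2\Lambda\|Q\|_2^2$, since conditional centering decreases second moments. So only the first term on the right of (8) remains to be bounded.

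Let $D_{t,k}=A^k\phi(X_t)-A^{k+1}\phi(X_{t-1})$. These are martingale differences in $t$, with $\|D_{t,k}\|\le2$ and $\mathbb E\|D_{t,k}\|^2\le c_0^2\vartheta^{2k}$. Telescoping gives
$$\phi_0(X_{i+j})-A^j\phi_0(X_i)=\sum_{t=i+1}^{i+j}D_{t,i+j-t}.$$
Therefore
$$\sum_iu_i\xi_i^\top=\sum_{t=2}^n\sum_{k=0}^{n-t}Z_{t,k}D_{t,k}^\top,\qquad Z_{t,k}=\sum_{i=1}^{t-1}q_{t+k-i}u_i.$$
By (3), $\mathbb E\|Z_{t,k}\|^2\le2\Lambda d\|Q\|_2^2$. On every path, $\|Z_{t,k}\|\le2\|Q\|_2\sqrt{n/\gamma}$. Thus the sum over $k$ has root mean square at most
$$2\|Q\|_2\sum_{k\ge0}\min\Big\{\sqrt{2\Lambda d},\ c_0\vartheta^k\sqrt{n/\gamma}\Big\}\le c\|Q\|_2\sqrt d\,\log(en/\gamma).$$
Since $Z_{t,k}$ is $\mathcal F_{t-1}$-measurable, the terms with different $t$ are orthogonal. Summing their second moments completes the proof. ∎

**Theorem 4.4 (Error bound).** *For every stationary Markov process, bounded operator $F$, symbol $Q$, $\gamma>0$ and $n,r\ge1$,*
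$$\mathbb E[\mathcal E/\kappa]\le5b(\gamma)+3\sigma_{>r}+2\|(Q(A)-F)S\|_{\rm HS}+2\,\mathbb E\Delta(Q).\tag{12}$$
*In particular, if $F=T(A)$, then*
$$\mathbb E[\mathcal E/\kappa]\le5b(\gamma)+3\sigma_{>r}+6\|Q-T\|_\infty+156\,\Phi_T(d/n).\tag{13}$$
*If $r\ge n$, the term $\sigma_{>r}$ may be dropped. If $A$ is unitary, $d$ may be replaced by $1$.*

*Proof.* Let $G_\gamma=C_\gamma^{-1}S^*FS$. Then
$$FS-SG_\gamma=\gamma(SS^*+\gamma I)^{-1}FS,\qquad\gamma G_\gamma=S^*(FS-SG_\gamma).$$
Let $\Pi$ project onto $r$ leading right singular vectors of $FS$. Put $G=G_\gamma\Pi$ and $B=FS-SG$. The two identities give
$$\|B\|_{\rm HS}\le b(\gamma)+\sigma_{>r},\qquad\gamma\|C_\gamma^{-1/2}G\|_{\rm HS}\le b(\gamma).$$

Since $G$ has rank at most $r$, the Eckart–Young theorem and the triangle inequality yield
$$\|\hat C_\gamma^{1/2}(\hat G-G)\|_{\rm HS}\le2\|\hat C_\gamma^{-1/2}(\hat W-\hat C_\gamma G)\|_{\rm HS}.$$
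Using $\hat CG=\hat S^*(SG)_n$, we can write
$$\hat W-\hat C_\gamma G=\hat S^*\Big(\mathsf T_n[Q]\hat S-(Q(A)S)_n+\big((Q(A)-F)S\big)_n+(B)_n\Big)-\gamma G.$$
As $\|S\hat C_\gamma^{-1/2}\|\le\sqrt\kappa$, it follows that
$$\mathcal E\le\|B\|_{\rm HS}+2\kappa\big(\Delta(Q)+b(\gamma)\big)+2\sqrt\kappa\,\Big(\big\|\big((Q(A)-F)S\big)_n\big\|_{\rm HS}+\|(B)_n\|_{\rm HS}\Big).$$
Divide by $\kappa\ge1$ and use (4) to obtain (12).

For (13), use $\Delta(Q)\le\Delta(T)+\Delta(Q-T)$, together with (7) and Proposition 4.2. For $r\ge n$ the estimator does not depend on $r$, so we may let $r\to\infty$. ∎

## 5 Statistically consistent and rate optimal Toeplitz estimators

The spectral measure $\rho$ of the features is the finite measure on the circle defined by
$$\|T\|_\rho^2:=\int|T|^2\,d\rho=\|T(U)\iota S\|_{\rm HS}^2.$$
Thus $\|T(A)S\|_{\rm HS}\le\|T\|_\rho$. We consider parameters such that
$$r_n\to\infty,\qquad\gamma_n\to0,\qquad d(\gamma_n)=o(n),\qquad\kappa(\gamma_n)=O_{\mathbb P}(1).\tag{14}$$
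These conditions do not involve the symbol or the bandwidth. By Proposition 3.1, they can be met for every ergodic system: take any $\gamma_n\to0$ with $n\gamma_n\to\infty$ and $\gamma_n\ge\mathbb E\|\hat C-C\|$. KLP do not state a condition on the rank, but one is needed because $\mathcal E\ge\sigma_{>r}$.

**Theorem 5.1 (Consistency).** *Let $(X_i)$ be ergodic, let $S$ have dense range, and assume (14). With $Q=Q_n$, we have $\mathcal E\to0$ in probability in each of the following cases.*

*(a) $F=T(A)$, and the $Q_n$ are uniformly bounded trigonometric polynomials of degree $o(n)$ that converge to $T$ $\rho$-almost everywhere.*

*(b) $F=T(A)$, $\|Q_n-T\|_\infty\to0$, and $\rho$-almost every point is a Lebesgue point of $T$.*

*(c) The $Q_n$ are trigonometric polynomials of degree $\ell_n\ge1$, $Q_n(A)\to F$ strongly, and $\ell_n\|Q_n\|_\infty^2\,d(\gamma_n)=o(n)$.*

*Proof.* Density of the range gives $b(\gamma_n)\to0$, and clearly $\sigma_{>r_n}\to0$. In each case $\|(Q_n(A)-F)S\|_{\rm HS}\to0$, by dominated convergence and, in (c), the uniform boundedness principle. By (12) it suffices to show $\mathbb E\Delta(Q_n)\to0$. In case (c) this follows from Proposition 4.2. In case (b), (7) lets us assume $Q_n=T$.

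For (a) and (b), fix $\epsilon>0$ and a trigonometric polynomial $P$ with $\|T-P\|_\rho\le\epsilon$. Proposition 4.2 gives $\mathbb E\Delta(P)\to0$. For $D_n=Q_n-P$, (7) gives
$$\mathbb E\Delta(D_n)\le\mathbb E\|\mathsf T_n[D_n](S)_n\|_{\rm HS}+\|D_n\|_\infty\,\mathbb E\|\hat\mu-\mu\|+\|D_n\|_\rho.$$
The middle term vanishes by ergodicity, and the last has limit at most $\epsilon$. We show that the first also has upper limit at most $\epsilon$.

In case (a), compare $\mathsf T_n[D_n](S)_n$ with $[U^iD_n(U)\iota\phi_0]$, whose mean squared norm is $\|D_n\|_\rho^2$. The difference comes from filtering at most $2\deg D_n$ vectors of norm at most $2$. By (5), its squared norm is at most $8\|D_n\|_\infty^2\deg(D_n)/n$, which tends to zero.

In case (b), let $\mathcal K_n(z)=\frac1n|\sum_{i=1}^nz^i|^2$ be the Fejér kernel. The identity in (5) and the spectral theorem give
$$\mathbb E\|\mathsf T_n[T-P](S)_n\|_{\rm HS}^2\le\int\big(\mathcal K_n*|T-P|^2\big)\,d\rho.$$
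Every Lebesgue point of $T$ is one of $|T-P|^2$, and Fejér means converge at such points. By dominated convergence, the right side tends to $\|T-P\|_\rho^2\le\epsilon^2$.

Hence $\limsup\mathbb E\Delta(Q_n)\le2\epsilon$, and $\epsilon$ was arbitrary. ∎

The setting of KLP, in which $T_\ell(A)\to F$, falls under (c) for slowly growing $\ell_n$. If $T_\ell\to T$ uniformly on the circle, then (6) and (b) allow every $\ell_n\to\infty$ with $\ell_n\le n/2$.

Under $\beta$-mixing, (b) applies to *every* symbol. Indeed, $A^j\to0$ strongly on $L_0^2$, so each sequence $(f(X_i))_i$ with $f\in L_0^2$ is purely nondeterministic. By the Wold decomposition, $\rho$ is then absolutely continuous.

The theorem also holds for the first $m_n\to\infty$ functions of a complete dictionary normalized by $\sum_jz_j(x)^2\le1$. Restricting the features can only decrease $\kappa$, $d$, $\rho$ and $\sigma_{>r}$, and the regularization bias still tends to zero.

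We turn to the spectrum.

**Theorem 5.2 (Spectral convergence).** *In the setting of Theorem 5.1,*
$$\zeta_n:=\|\hat C-C\|+\|\hat W-S^*FS\|\to0$$
*in probability. Let $\gamma_n\to0$ slowly enough that $\zeta_n/\gamma_n\to0$ in probability. Then the following hold in probability.*

1. *If $F$ is compact, $\operatorname{Sp}(\hat G)\cup\{0\}$ converges to $\operatorname{Sp}(F)\cup\{0\}$ in Hausdorff distance. Nonzero eigenvalues are recovered with their algebraic multiplicities. If such an eigenvalue is simple with eigenfunction $f$, a suitably scaled eigenfunction $\hat h$ of $\hat G$ satisfies $S\hat h\to f$.*
2. *If $F$ is self-adjoint and the $Q_n$ are real-valued, then $\operatorname{dist}(\nu,\operatorname{Sp}(\hat G))\to0$ for every nonzero $\nu\in\operatorname{Sp}(F)$.*

*Proof.* We have
$$\|\hat W-\hat S^*(FS)_n\|\le\sqrt{(1+\gamma_n)\kappa}\,\Delta(Q_n)+\big\|\big((Q_n(A)-F)S\big)_n\big\|,$$
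which vanishes by the previous proof. The ergodic theorem gives $\hat S^*(FS)_n\to S^*FS$. So $\zeta_n\to0$, and since $\zeta_n$ does not depend on $\gamma_n$, the required choice is possible. Passing to subsequences, we may assume $\zeta_n/\gamma_n\to0$ almost surely.

Let $S=VC^{1/2}$ be the polar decomposition and put $M=V^*FV$. Since $VV^*=I$, the operator $M$ is unitarily equivalent to $F\oplus0$. With $\gamma=\gamma_n$, put $O_n=C^{1/2}\hat C_\gamma^{-1/2}$. The inequality $\|C_\gamma^{1/2}-\hat C_\gamma^{1/2}\|\le\zeta_n^{1/2}$ shows that $C_\gamma^{1/2}\hat C_\gamma^{-1/2}\to I$ in norm. Hence $O_n$ and $O_n^*$ converge strongly to $V^*V$. Up to terms that vanish in norm,
$$\hat M:=\hat C_\gamma^{-1/2}\hat W\hat C_\gamma^{-1/2}=O_n^*MO_n+o(1),\qquad\hat B:=\hat C_\gamma^{-1/2}\hat W=O_n^*MC^{1/2}+o(1).$$
Thus $\hat B\to MC^{1/2}$ in norm. Also $\hat M\to M$ strongly, and in norm if $M$ is compact.

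Write $[\![\hat B]\!]_{r_n}=\hat\Pi\hat B$, where $\hat\Pi$ is an orthogonal projector. Then
$$\|(I-\hat\Pi)MC^{1/2}\|\le\sigma_{r_n+1}(MC^{1/2})+2\|\hat B-MC^{1/2}\|\to0.$$
So $\hat\Pi\to I$ strongly on the closure $\mathcal R$ of the range of $M$. Finally, $\hat C_\gamma^{1/2}\hat G\hat C_\gamma^{-1/2}=\hat\Pi\hat M$.

If $M$ is compact, it follows that $\hat\Pi\hat M\to M$ in norm. This gives convergence of the spectra and of the Riesz projectors of nonzero eigenvalues [Kato, 1995, Chapter IV]. For a simple eigenvalue there are therefore eigenvectors $v_n\to V^*f$. Then $\hat h=\hat C_\gamma^{-1/2}v_n$ satisfies $S\hat h=VO_nv_n\to f$.

In part 2, $\hat\Pi\hat M\hat\Pi$ is self-adjoint and has the same nonzero eigenvalues as $\hat G$. It converges to $M$ strongly on $\mathcal R$. For every unit $v\in\mathcal R$, the distance from $\nu$ to its spectrum thus has upper limit at most $\|(M-\nu)v\|$. As $\nu\ne0$ lies in the spectrum of $M$, this can be made arbitrarily small. ∎

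A small error $\mathcal E$ does not by itself exclude spurious eigenvalues, and compactness cannot simply be dropped from part 1. For $Q=T\equiv1$ we have $F=I$, while the nonzero eigenvalues of $\hat G$ are $\lambda_i(\hat C)/(\lambda_i(\hat C)+\gamma)$. If $C$ has infinite rank, take $\gamma_n=\lambda_{i_n}(C)$ with $i_n\le r_n$ growing slowly. One eigenvalue then tends to $1/2$.

**Rates.** For $\bar\alpha\in(0,1/2]$, put $\gamma_n=n^{-2\bar\alpha/(s+2\bar\alpha p)}$. The rate in (1) then satisfies
$$\varepsilon_n=\gamma_n^{s/2}=(\gamma_n^{-p}/n)^{\bar\alpha}.$$
We use the standard regularity and spectral decay conditions, together with coverage.

**(RC)** $FS=(SS^*)^{s/2}B_0$ with $\|B_0\|_{\rm HS}\le R$ and $s\in(0,2]$.

**(SD)** $d(\gamma)\le c_p\gamma^{-p}$ for $0<\gamma\le1$, with $p\in(0,1]$.

**(CV)** $\mathbb P(\kappa(\gamma_n)>K)\le\delta$.

The case $s=1$ is the well-specified one, and $s<1$ allows misspecification. By Proposition 3.1, (CV) holds for large $n$ under geometric $\beta$-mixing whenever $s+p>1$. It also holds, for some $K$, for any system with $\mathbb E\|\hat C-C\|=O(\gamma_n)$, deterministic or not.

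**Theorem 5.3 (Upper bounds).** *Let $F=T(A)$ and $n\ge2$, and assume (RC), (SD) and (CV). Take $Q=T$ or $Q=T^{[\lfloor n/2\rfloor]}$, $\gamma=\gamma_n$, and any $r$ with $\sigma_{>r}\le\varepsilon_n$ or $r\ge n$.*

1. *Let $T$ be $\alpha$-Hölder, $0<\alpha\le1$, and $\bar\alpha=\min\{\alpha,1/2\}$. With probability at least $1-2\delta$,*
$$\mathcal E\le cK\delta^{-1}\varepsilon_n,$$
*with an extra factor $\log n$ if $\alpha=1/2$. The constant depends only on $T,\alpha,s,p,R,c_p$.*
2. *Let $T$ be any symbol, assume (ED), and take $\bar\alpha=1/2$. With probability at least $1-2\delta$,*
$$\mathcal E\le cK\delta^{-1}n^{-s/(2s+2p)}\log n.$$
*The constant depends only on $\|T\|_\infty,c_0,\vartheta,s,p,R,c_p$.*

*Proof.* By Markov's inequality and (CV), it suffices to bound $\mathbb E[\mathcal E/\kappa]$. Condition (RC) gives
$$b(\gamma_n)\le R\sup_{x\ge0}\frac{\gamma_nx^{s/2}}{x+\gamma_n}\le R\varepsilon_n.$$

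For part 1, Jackson's theorem and the logarithmic growth of the Lebesgue constants give $\|T-T_k\|_\infty\le c(k+1)^{-\alpha}\log(k+2)$. By (6), $\|Q-T\|_\infty\le cn^{-\alpha}\log^2n$, which is $O(\varepsilon_n)$ because $p>0$. Now apply (13), (11) and (SD).

For part 2, both choices of $Q$ satisfy $\|Q\|_2\le2\|T\|_\infty$. By (6), they also satisfy $\|Q\|_\infty\le c\|T\|_\infty\log n$. Moreover $|q_j-a_j|\le2|j|\,\|T\|_\infty/n$ for all $j$, so (2) and (ED) give $\|Q(A)-F\|\le c/n$. Apply (12), Proposition 4.3 and (SD). ∎

The loss below $\alpha=1/2$ is unavoidable, even for reversible systems.

**Theorem 5.4 (Lower bound).** *Fix $\alpha,p\in(0,1]$, $s\in(0,2]$, $R>0$ and $\delta\in(0,1)$, and let $\bar\alpha=\min\{\alpha,1/2\}$. There are a kernel, an $\alpha$-Hölder symbol $T$ and constants $K,c>0$ with the following property. For every large $n$ and every estimator $\hat B$ of $T(A)S$, some stationary reversible Markov jump process satisfies (RC), (SD) with $c_p=4$, and (CV), and*
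$$\mathbb P\big(\|\hat B-T(A)S\|_{\rm HS}\ge c\,\varepsilon_n\big)\ge1/7.$$

For $\delta<1/14$ and $\alpha\ne1/2$, Theorems 5.3 and 5.4 thus match up to constants.

*Proof.* **The kernel.** The states are triples $x=(N,k,\omega)$ with integers $1\le k\le N$ and $\omega=\pm1$. Set
$$\mathsf k(x,x')=\tfrac12\omega\omega'+\tfrac12N^{1-1/p}\,\mathbf 1_{\{x=x'\}}.$$
Given $n$, let $\pi$ be uniform on the $2N$ states with $N=\lfloor c_1\gamma_n^{-p}\rfloor$, where $c_1\in(0,1]$ is chosen below. Then $N\le n$ and $N\to\infty$. On $L_0^2$,
$$SS^*=\tfrac12\,\omega\otimes\omega+\lambda I,\qquad\lambda=\tfrac14N^{-1/p}.\tag{15}$$
Since $x/(1+x)\le x^p$, we get $d(\gamma)\le1+(1+2N\lambda^p)\gamma^{-p}\le4\gamma^{-p}$. This is (SD).

**The dynamics.** Take $\Delta t=1$, $\theta\in\{0,1\}^N$ and $\eta,\epsilon\in(0,1]$. At rate $\eta$ the state is redrawn from $\pi$. In addition, while the process is in cell $k$, the sign $\omega$ flips at rate $\eta(1+\epsilon\theta_k)/2$.

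This process is reversible. Its generator equals $-\eta$ on centered functions of the cell alone. The orthonormal functions $e_k=\sqrt N\,\omega\,\mathbf 1_{\{\text{cell }k\}}$ span the rest of $L_0^2$, and have eigenvalues $-\eta(2+\epsilon\theta_k)$. Choose
$$
\begin{aligned}
&T(z)=(1-z)^\alpha,&&\eta=N/n,&&\epsilon=1,&&\text{if }\alpha\le1/2,\\
&T(z)=(z-e^{-1})(z-e^{-2}),&&\eta=1,&&\epsilon=\sqrt{N/n},&&\text{if }\alpha>1/2.
\end{aligned}
$$
In both cases $\eta\epsilon^2=N/n$ and $n\eta\ge N$. The eigenvalues of $F_\theta=T(A_\theta)$ lie among $T(e^{-\eta})$ and $\nu_j=T(e^{-\eta(2+\epsilon j)})$, $j=0,1$. With constants depending only on $\alpha$,
$$\|F_\theta\|\le c_2(N/n)^{\bar\alpha},\qquad|\nu_1-\nu_0|\ge c_3(N/n)^{\bar\alpha}.\tag{16}$$
For the first symbol, this follows from $\eta^{-\alpha}(1-e^{-j\eta})^\alpha\to j^\alpha$ as $\eta\to0$ and continuity in $\eta$. For the second, $T(e^{-1})=\nu_0=0$ and $|\nu_1|\asymp\epsilon$.

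By (15) and (16),
$$\|(SS^*)^{-s/2}F_\theta S\|_{\rm HS}\le\lambda^{-s/2}\|F_\theta\|\le2^sc_2\,c_1^{\bar\alpha+s/(2p)}.$$
So (RC) holds once $c_1$ is small enough.

**Coverage.** We have $\|A_\theta^j\|\le e^{-\eta j}$, hence $\Lambda\le2/\eta$. By (3), the empirical mean of any $f$ has variance at most $4\operatorname{Var}_\pi(f)/N$. With $\hat\pi$ the empirical measure, this gives $\mathbb E\bar\omega^2\le4/N$ and $\mathbb E\sum_x\hat\pi(x)^2\le5/N$. For large $n$, with probability at least $1-\delta$,
$$\bar\omega^2\le\tfrac12,\qquad\sum_x\hat\pi(x)^2\le\frac{10}{\delta N}.$$

Every $h\in\mathcal H$ has the form $h=a\omega+f$ with $\sum_x|f(x)|^2\le2N\lambda\|h\|^2$, the sum running over the support of $\pi$. The empirical covariance of $h$ and $\omega$ is
$$a(1-\bar\omega^2)+\sum_x\hat\pi(x)f(x)\big(\omega(x)-\bar\omega\big),$$
and its modulus is at most $\|\hat Sh\|$. On the event above, Cauchy–Schwarz therefore gives $|a|\le2\|\hat Sh\|+4\sqrt{20\lambda/\delta}\,\|h\|$. Hence
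$$\|Sh\|\le|a|+\sqrt\lambda\,\|h\|\le2\|\hat Sh\|+\big(1+4\sqrt{20/\delta}\big)\sqrt\lambda\,\|h\|.$$
For large $n$ we have $\lambda\le(2/c_1)^{1/p}\gamma_n$. Thus (CV) holds with $K$ independent of $n$ and $\theta$.

**Testing.** We follow Assouad's method [Tsybakov, 2009]. Let $\theta,\theta'$ differ in one coordinate, with jump rates $q,q'$. The relative entropy of the two stationary path laws on $[0,n]$ is
$$n\sum_x\pi(x)\sum_{y\ne x}\Big(q\log\frac q{q'}-q+q'\Big)(x,y)\le\frac nN\cdot\frac{(\eta\epsilon/2)^2}{\eta/2}=\frac12.$$
Here we used $q\log(q/q')-q+q'\le(q-q')^2/q'$. By Pinsker's inequality, the laws of the data are within $1/2$ in total variation.

Let $\hat\theta_k$ minimize $\|\hat B^*e_k-\nu_jS^*e_k\|$ over $j\in\{0,1\}$, and let $H$ count the coordinates with $\hat\theta_k\ne\theta_k$. For uniformly random $\theta$, each coordinate is wrong with probability at least $1/4$. Since $H\le N$, we get $\mathbb P(H\ge N/8)\ge1/7$ on average over $\theta$, and hence for some $\theta$.

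By (15), $\|S^*e_k\|^2\ge1/(2N)$. Therefore
$$\|\hat B-F_\theta S\|_{\rm HS}^2\ge\sum_k\|\hat B^*e_k-\nu_{\theta_k}S^*e_k\|^2\ge\frac{H\,|\nu_1-\nu_0|^2}{8N}.$$
On $\{H\ge N/8\}$ the error is at least $|\nu_1-\nu_0|/8$, which is at least $c\,\varepsilon_n$ by (16). ∎

We close the section with some of the filters proposed by KLP.

**Transfer operators and their resolvents.** The symbols $z$, $(z\pm z^{-1})/2$ and $(w-z)^{-1}$ with $|w|>1$ are Lipschitz. Under (RC), (SD) and (CV), they are learned at the rate $n^{-s/(2s+2p)}$, with no logarithm and no mixing time in the constant. If $A$ is compact and $T$ is continuous, then $T(A)-a_0I$ is compact, by Fejér approximation. After subtracting $a_0$ from the symbol, Theorem 5.2 recovers the nonzero spectrum without spurious eigenvalues, whether or not $A$ is normal.

**Band-limited filters.** The indicator of a frequency band has bounded variation. So does the band-limited pseudo-inverse of KLP when the band avoids zero. Give these symbols their midpoint values at the jumps. Their Fourier sums are then uniformly bounded and converge everywhere [Zygmund, 2002]. By (6), Theorem 5.1(a) applies to $T^{[\ell_n]}$ whenever $\ell_n\to\infty$ and $\ell_n=o(n)$. The estimator is therefore consistent for every ergodic sampled system, including chaotic ones. No Jackson damping is needed, and the band edges may lie in the spectrum.

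## 6 Discussion

Neither mixing nor analyticity is needed for the consistency of Toeplitz RRR. Given coverage, the rate of independent data follows from Hölder regularity above $1/2$. Up to a logarithm, it also follows from exponential decay of correlations alone. For rougher Hölder symbols with no control on the mixing time, the best possible rate is the slower one in (1).

Some questions remain. The upper and lower bounds differ by a logarithm at $\alpha=1/2$. Our bounds come from moment estimates, so they depend on the confidence level through $1/\delta$, whereas results for special symbols under mixing achieve a logarithmic dependence. The choice of $\gamma_n$ depends on the system, and we have not given a data-driven rule. Finally, we assumed a bounded kernel and a fixed lag $\Delta t$. Learning the generator's resolvent as $\Delta t\to0$ also requires the quadrature analysis of Kostic et al. [2025].

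## References

- A. B. Aleksandrov and V. V. Peller (2010). Operator Hölder–Zygmund functions. *Adv. Math.* 224.
- Y. F. Atchadé and M. D. Cattaneo (2011). Limit theorems for quadratic forms of Markov chains. arXiv:1108.2743.
- D. L. Burkholder, B. J. Davis and R. F. Gundy (1972). Integral inequalities for convex functions of operators on martingales. *Proc. Sixth Berkeley Symposium*, vol. 2.
- A. Caponnetto and E. De Vito (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7.
- Y. Duan and M. J. Wainwright (2022). Policy evaluation from a single path: multi-step methods, mixing and mis-specification. arXiv:2211.03899.
- M. S. Ginovyan and A. A. Sahakyan (2019). Estimation of spectral functionals for Lévy-driven continuous-time linear models with tapered data. *Electron. J. Stat.* 13.
- O. Kachaiev, S. Villa and L. Rosasco (2026a). Learning ergodic dynamical systems from a finite trajectory. arXiv:2607.22399.
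- O. Kachaiev, L. Brogat-Motte, S. Villa and L. Rosasco (2026b). Markov chain convergence in kernel-induced geometry. arXiv:2610.13916.
- T. Kato (1995). *Perturbation Theory for Linear Operators*. Springer.
- V. R. Kostic, P. Novelli, A. Maurer, C. Ciliberto, L. Rosasco and M. Pontil (2022). Learning dynamical systems via Koopman operator regression in reproducing kernel Hilbert spaces. *NeurIPS*.
- V. R. Kostic, K. Lounici, P. Novelli and M. Pontil (2023). Sharp spectral rates for Koopman operator learning. *NeurIPS*.
- V. R. Kostic, K. Lounici, H. Halconruy, T. Devergne, P. Novelli and M. Pontil (2025). Laplace transform based low-complexity learning of continuous Markov semigroups. *ICML*; arXiv:2410.14477.
- V. R. Kostic, K. Lounici and M. Pontil (2026). Toeplitz based spectral methods for data-driven dynamical systems. arXiv:2602.09791.
- M. Mollenhauer, S. Klus, C. Schütte and P. Koltai (2022). Kernel autocovariance operators of stationary processes: estimation and convergence. *JMLR* 23.
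- A. Rudi, G. D. Canas and L. Rosasco (2013). On the sample complexity of subspace learning. *NeurIPS*; extended version arXiv:1408.5032.
- M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht (2018). Learning without mixing: towards a sharp analysis of linear system identification. *COLT*.
- I. Steinwart, D. Hush and C. Scovel (2009). Learning from dependent observations. *J. Multivariate Anal.* 100.
- B. Sz.-Nagy and C. Foias (1970). *Harmonic Analysis of Operators on Hilbert Space*. North-Holland.
- A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- B. Yu (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22.
- I. Ziemann and S. Tu (2022). Learning with little mixing. *NeurIPS*; arXiv:2206.08269.
- A. Zygmund (2002). *Trigonometric Series*, 3rd ed. Cambridge University Press.
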